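\documentclass{article}

\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{property}{Property}

\title{A short proof that extended linear self-attention\\
implements gradient descent for ridge regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\def\A{{\bf A}}
\def\B{{\bf B}}
\def\F{{\bf F}}
\def\G{{\bf G}}
\def\H{{\bf H}}
\def\I{{\bf I}}
\def\J{{\bf J}}
\def\O{{\bf O}}
\def\P{{\bf P}}
\def\Q{{\bf Q}}
\def\R{{\bf R}}
\def\U{{\bf U}}
\def\V{{\bf V}}
\def\W{{\bf W}}
\def\X{{\bf X}}
\def\Y{{\bf Y}}
\def\e{{\boldsymbol{e}}}
\def\u{{\boldsymbol{u}}}
\def\w{{\boldsymbol{w}}}
\def\y{{\boldsymbol{y}}}
\def\zero{{\boldsymbol{0}}}

\begin{document}

\maketitle

\begin{abstract}
Extended linear self-attention, introduced by Hagiwara for in-context
learning, adds a bias matrix to each factor of a linear attention head.
Hagiwara showed that it produces constants, its own input and matrix
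products, and that a stack of such components runs gradient descent for
ridge regression with the data, the ridge parameter and the learning
rate all read from the input. We give a shorter proof for the same
architecture and the same inputs. It rests on a factorization of the
whole update term, and it needs neither the mask and move operation nor
the Gram matrix of the input. One step takes three heads in place of
five, and no construction in this architecture that works in every
dimension takes fewer. For ordinary linear self-attention under
Hagiwara's designed input form, one head replaces three.
\end{abstract}

\section{Introduction}

A trained transformer can solve a new task from examples in its prompt,
with no change in its weights \cite{Brown2020}. One way to study this
ability, called in-context learning, is to exhibit weights under which
the forward pass executes a known learning algorithm. Linear regression
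has been the standard test case since \cite{Garg2022}.

\cite{Akyurek2022} and \cite{Bai2023} constructed transformers that run
gradient descent for ridge regression. \cite{Oswald2022} showed that one
head of linear self-attention (LSA) performs a gradient step for least
squares, with the learning rate stored in the weights. More recently,
\cite{Ching2026} used single-head gradient steps for local polynomial
regression. Each of these works chooses an input form that suits its
construction.

To reduce this dependence on the input form, Hagiwara
\cite{Hagiwara2025} proposed extended linear self-attention (ELSA). The
main result of that paper has two parts. First, one ELSA head can output
a constant matrix, its input, or a product of two or three matrices in
its input. Second, a module made of two multi-head ELSA blocks and a
skip connection performs an exact gradient step for ridge regression on
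an input that simply lists the variables. The ridge parameter and the
learning rate are among these variables, so the weights may not depend
on them. The later papers \cite{Hagiwara2026a,Hagiwara2026b} treat a
different problem, closed-form solutions by layer normalization, and we
know of no other proof of this result.

The proof in \cite{Hagiwara2025} develops a ``mask and move'' operation
for submatrices and applies it to the Gram matrix of the input. The three
terms of the gradient and the learning rate are each produced by their
own head, and a fifth head multiplies the gradient by the learning rate.
We never form the gradient as an intermediate value. We write the whole
update term as one product $\U\V^\top\e_d$, which a single head
evaluates. All but one of the columns of $\U$ and $\V$ are input columns
multiplied by a common scalar, so one head supplies them together, and
one more head supplies the remaining column.

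Several ingredients are borrowed. Regrouping the factors of a linear
attention head is standard; e.g.\ see \cite{Katharopoulos2020}. Treating
the ridge penalty as additional data is classical; e.g.\ see
\cite{Marquardt1970}. Our LSA step combines this with the stacking of
inputs and labels in \cite{Oswald2022}. The identity matrices used as
biases, the extraction of the labels by a bias, and the heads that write
the final prediction come from \cite{Hagiwara2025}. Our contribution is
the factorization of the ELSA step and the shorter proof that results.

Section 2 defines ELSA and proves the first part of the result. Section
3 proves the second part, after its LSA counterpart, and Section 4
concludes. The appendix gives lower bounds that the proof does not use.
The appendix of \cite{Hagiwara2025}, on Gaussian elimination, does not
involve ELSA and is not treated here.

\section{Extended linear self-attention}

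\subsection{Notations and definition}

We write $\I_m$ for the identity matrix of order $m$, $\O$ for a zero
matrix and $\zero$ for a zero column. For an $m\times N$ input $\H$, an
ELSA head outputs
\begin{align}
\label{eq:elsa}
(\H\W_3+\B_3)(\H\W_1+\B_1)^\top(\H\W_2+\B_2),
\end{align}
where the weights $\W_l$ are $N\times N$ and the biases $\B_l$ are
$m\times N$. It is an LSA head if all biases vanish. A \emph{block} is a
sum of heads with a common input. Parameters are always \emph{fixed}:
they may depend on the sizes of the variables in $\H$, but not on their
values.

\subsection{Products computed by one head}

A matrix with $m$ rows and any number of columns is \emph{affine} in
$\H$ if it equals $\H\W+\B$ for fixed $\W$ and $\B$. Equivalently, each
of its columns is a fixed linear combination of columns of $\H$ plus a
fixed vector. It is \emph{linear} in $\H$ if we can take $\B=\O$.

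\begin{property}
\label{prop:head}
Let $\P,\Q,\R$ be affine in $\H$ with at most $N$ columns each, and let
$\P$ and $\Q$ have the same size. Then one ELSA head can output
$\P\Q^\top\R$ in any prescribed consecutive columns, with zeros
elsewhere. If $\P,\Q,\R$ are linear in $\H$, one LSA head can do so.
\end{property}
\begin{proof}
Pad the three matrices with zero columns to width $N$. They remain
affine (or linear), so they can serve as the factors in (\ref{eq:elsa}),
and
\[
[\P~~\O]\,[\Q~~\O]^\top\,[\O~~\R~~\O]=[\O~~\P\Q^\top\R~~\O].\qedhere
\]
\end{proof}

From now on we specify a head by its three factors and the position of
its output.

\subsection{Constants, skip connection and matrix multiplication}

Let $\overline{\A}$ denote a matrix $\A$ extended to $m$ rows by zero
rows at the bottom. The next two statements contain Properties 2--4 of
\cite{Hagiwara2025}.

\begin{property}
\label{prop:affine}
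One ELSA head can output any $m\times N$ matrix $\R$ that is affine in
$\H$. In particular, it can output any constant matrix, or $\H$ itself.
\end{property}
\begin{proof}
Apply Property \ref{prop:head} to $\I_m\I_m^\top\R$ if $m\le N$, and to
$\R\J^\top\J$ with $\J=\overline{\I_N}$ if $m>N$.
\end{proof}

\begin{property}
\label{prop:mul}
Let $\A_i$ be an $r_{i-1}\times r_i$ matrix for $i=1,2,3$. One ELSA head
can output $\A_1\A_2$ from either of the inputs
\[
\begin{bmatrix}\overline{\A_1^\top}&\overline{\A_2}\end{bmatrix}
\quad(m\ge r_0,r_1),\qquad
\begin{bmatrix}\A_1&\O\\ \O&\A_2\end{bmatrix},
\]
and $\A_1\A_2\A_3$ from the input
$[\,\overline{\A_1}~~\overline{\A_2^\top}~~\overline{\A_3}\,]$
$(m\ge r_0,r_2)$. The product appears in the upper right corner, with
zeros elsewhere.
\end{property}
\begin{proof}
Apply Property \ref{prop:head}, respectively, to
\[
\overline{\I_{r_0}}\,\Bigl(\overline{\A_1^\top}\Bigr)^{\!\top}\overline{\A_2},
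\qquad
\begin{bmatrix}\A_1\\ \O\end{bmatrix}
\begin{bmatrix}\O\\ \I_{r_1}\end{bmatrix}^\top
\begin{bmatrix}\O\\ \A_2\end{bmatrix},
\qquad
\overline{\A_1}\,\Bigl(\overline{\A_2^\top}\Bigr)^{\!\top}\overline{\A_3}.
\]
Each factor is constant or consists of columns of the input.
\end{proof}

\section{Implementation of ridge regression}

\subsection{Gradient descent for ridge regression}

Let $\X$ be an $n\times d$ design matrix, $\y\in\mathbb{R}^n$ the labels
and $\u\in\mathbb{R}^d$ a query, where $n,d\ge1$. Take a ridge parameter
$\lambda\ge0$ and a learning rate $\eta>0$, and put
\[
a:=\sqrt{\eta},\qquad \F:=\X^\top\X+\lambda\I_d.
\]
Gradient descent on
$\frac12\|\y-\X\w\|^2+\frac{\lambda}{2}\|\w\|^2$, from any
$\w_0\in\mathbb{R}^d$, is
\begin{align}
\label{eq:gd}
\w_t=\w_{t-1}+\eta(\X^\top\y-\F\w_{t-1}).
\end{align}
We seek a \emph{step module}, which replaces $\w_{t-1}$ by $\w_t$ in the
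input and changes nothing else, and an \emph{output module}, which writes
the prediction. Then $T$ copies of the former, followed by the latter,
compute $\u^\top\w_T$ for any $T\ge0$.

\subsection{Implementation by linear self-attention}

The designed input form of \cite[Section 3.4]{Hagiwara2025} is the
$(d+1)\times(2n+d+3)$ matrix
\[
\G(\w):=\begin{bmatrix}
a\X^\top&\O&\zero&a\sqrt{\lambda}\,\I_d&\u&\w\\
\O&a\y^\top&1&\O&0&0
\end{bmatrix},
\]
and a module adds the output of one LSA block to its input.

\begin{property}
\label{prop:lsa}
There are two single-head LSA modules, depending only on $(n,d)$, such
that the first maps $\G(\w_{t-1})$ to $\G(\w_t)$ and the second replaces
the lower right entry of $\G(\w)$ by $\u^\top\w$.
\end{property}
\begin{proof}
For the first module, we use
\[
\begin{bmatrix}a\X^\top&a\sqrt{\lambda}\,\I_d\\ \O&\O\end{bmatrix}
\begin{bmatrix}a\X^\top&a\sqrt{\lambda}\,\I_d\\ a\y^\top&\O\end{bmatrix}^\top
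\begin{bmatrix}-\w\\ 1\end{bmatrix}
=\begin{bmatrix}\eta(\X^\top\y-\F\w)\\ 0\end{bmatrix},
\]
and for the second,
\[
\begin{bmatrix}\zero\\ 1\end{bmatrix}
\begin{bmatrix}\u\\ 0\end{bmatrix}^\top
\begin{bmatrix}\w\\ 0\end{bmatrix}
=\begin{bmatrix}\zero\\ \u^\top\w\end{bmatrix}.
\]
Each factor has at most $n+d$ columns, and each of these is a column of
$\G(\w)$ or a sum or difference of two. By Property \ref{prop:head}, an
LSA head writes either product in the last column.
\end{proof}

\subsection{Implementation by extended linear self-attention}

The input form of \cite[Section 3.5]{Hagiwara2025} lists the variables
separately:
\begin{align}
\label{eq:input}
\H(\w):=\begin{bmatrix}
\X^\top&\Y_0^\top&\lambda\I_d&a\I_d&\u&\zero&\w
\end{bmatrix}.
\end{align}
It has $d$ rows and $N=2n+2d+3$ columns, and $\Y_0:=[\O~~\y]$ is
$n\times d$. Thus $\Y_0\e_d=\y$, where $\e_i$ denotes the $i$-th column
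of $\I_d$. A module is a map
\begin{align}
\label{eq:module}
\H\longmapsto\H+\mathcal{E}_2(\mathcal{E}_1(\H)),
\end{align}
where $\mathcal{E}_1$ and $\mathcal{E}_2$ are ELSA blocks. The second
block sees only the output of the first.

\begin{property}[Main result]
\label{prop:main}
There are two modules of the form (\ref{eq:module}), depending only on
$(n,d)$, such that for all values of the variables:
\begin{itemize}
\item the step module, with two heads in $\mathcal{E}_1$ and one in
$\mathcal{E}_2$, maps $\H(\w_{t-1})$ to $\H(\w_t)$;
\item the output module, with one head in each block, replaces the
column $\zero$ in (\ref{eq:input}) by $(\u^\top\w)\e_1$.
\end{itemize}
Hence $T$ step modules followed by the output module map $\H(\w_0)$ to
\[
\begin{bmatrix}
\X^\top&\Y_0^\top&\lambda\I_d&a\I_d&\u&(\u^\top\w_T)\e_1&\w_T
\end{bmatrix}.
\]
\end{property}
\begin{proof}
Define the $d\times(n+1)$ matrices $\U:=[\,a\X^\top~~{-\F\w}\,]$ and
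$\V:=[\,a\Y_0^\top~~\eta\e_d\,]$. The update term in (\ref{eq:gd})
factors as
\begin{align}
\label{eq:factor}
\U\V^\top\e_d
=\begin{bmatrix}a\X^\top&-\F\w\end{bmatrix}
\begin{bmatrix}a\y\\ \eta\end{bmatrix}
=\eta(\X^\top\y-\F\w).
\end{align}
To obtain $\U$ and $\V$, consider the two products
\begin{align}
\label{eq:scale}
(a\I_d)\,\I_d^\top
\begin{bmatrix}\X^\top&\zero&\Y_0^\top&a\e_d\end{bmatrix}
&=\begin{bmatrix}a\X^\top&\zero&a\Y_0^\top&\eta\e_d\end{bmatrix},\\
\label{eq:Fw}
\begin{bmatrix}\X^\top&\lambda\I_d\end{bmatrix}
\begin{bmatrix}\X^\top&\I_d\end{bmatrix}^\top(-\w)&=-\F\w.
\end{align}
Each factor on the left has fewer than $N$ columns, and each column is
constant or, up to sign, a column of $\H(\w)$. In particular, $a\e_d$ is
the last column of $a\I_d$. By Property \ref{prop:head}, one head writes
(\ref{eq:scale}) in the first $2n+2$ columns, and another writes
(\ref{eq:Fw}) in column $n+1$. Their sum is
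\[
\mathcal{E}_1(\H(\w))=[\U~~\V~~\O].
\]
The matrices $\U$, $\V$ and $\e_d$ are affine in this output. So one head
of $\mathcal{E}_2$ writes (\ref{eq:factor}) in column $N$, with zeros
elsewhere, and the skip connection completes the step.

In the output module, $\mathcal{E}_1$ writes $\e_1\u^\top\w$ in column
$N-1$ by Property \ref{prop:head}, and $\mathcal{E}_2$ returns its input
by Property \ref{prop:affine}.
\end{proof}

Three comments relate this statement to the original one.
\begin{itemize}
\item The modules in \cite{Hagiwara2025} have four heads per ELSA block
and three per LSA block. Adding heads with zero parameters to ours gives
exactly those architectures, with the same output after every module.

\item The construction is exact and needs no condition on the rank of
$\X$ or the size of the data. The same parameters serve at every step,
and all their entries lie in $\{0,1,-1\}$.

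\item As observed in \cite{Hagiwara2025}, a module (\ref{eq:module}) also
handles the designed input form. Take $\mathcal{E}_1$ from Property
\ref{prop:lsa} and let $\mathcal{E}_2$ return its input.
\end{itemize}

\section{Conclusions and future works}

We reproved the results of \cite{Hagiwara2025} on ELSA by reading each
head as a product of three lists of columns. The gradient step for ridge
regression then consists of the identities
(\ref{eq:factor})--(\ref{eq:Fw}), one for each head. The appendix shows
that two blocks are always necessary, and that three heads are necessary
when $d=1$. We have not determined whether two heads can suffice for some
$d\ge2$. Like the original result, ours concerns what the network can
represent, and it leaves open whether training finds these parameters.

\appendix

\section{Lower bounds on blocks and heads}

We regard outputs as polynomials in $a$, $\lambda$ and the entries of
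$\X,\y,\u,\w$. An equality that holds for all admissible values holds on
an open set, so it is an identity of polynomials. Counting degrees is a
standard way to bound depth; e.g.\ see \cite{Roy2026} for linear
attention.

\begin{property}
No single ELSA block with a skip connection is a step module for the
input (\ref{eq:input}). If $d=1$, every step module of the form
(\ref{eq:module}) has at least two heads in $\mathcal{E}_1$, and hence at
least three in total.
\end{property}
\begin{proof}
The output of a block has degree at most three, whereas the update term
$a^2(\X^\top\y-\F\w)$ has degree five. This proves the first claim.

Let $d=1$, and set $\u$ and all examples except one, $(x,y)$, to zero.
The update term is $a^2g$ with $g:=xy-(x^2+\lambda)w$. Suppose that
$\mathcal{E}_1$ has one head. The product of the first two factors in
(\ref{eq:elsa}) is then a scalar polynomial $q$ of degree at most two, so
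$\mathcal{E}_1$ outputs $q$ times a row of polynomials of degree at most
one. The last entry of $\mathcal{E}_2$ has degree at most three in its
own input. Splitting it into homogeneous parts gives
\[
a^2g-c=qp_1+q^2p_2+q^3p_3,\qquad \deg p_j\le j,
\]
for a constant $c$. Thus $q$ divides $a^2g-c$.

The polynomial $g$, and also $a^2g-c$ when $c\ne0$, has degree one in $y$
with coprime coefficients. Each is therefore irreducible, and each has
total degree greater than two. It follows that $q$ is a constant multiple
of $a^i$ for some $i\in\{0,1,2\}$. The monomial $a^2x^2w$ on the left has
degree three in $(x,w)$, so it can arise on the right only as $q^3$ times
the term $x^2w$ of $p_3$. This requires $3i=2$, a contradiction.
\end{proof}

\end{document}
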